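\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S^{k-1}}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\cc}{\circledast}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\PS}[1]{\mathcal P_{\mathbb S}[#1]}
\newcommand{\soft}{\operatorname{soft}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\xoff}{x_{\rm off}}

\begin{document}
\title{On the Global Geometry of the Bilinear Lasso for\\ Sparse Blind Deconvolution at Constant Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}
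\maketitle

\begin{abstract}
In sparse blind deconvolution one observes $y=a_0\cc x_0$ and seeks the short kernel $a_0$ and the sparse signal $x_0$. A standard approach minimizes the Lasso cost over kernels of unit norm. Zhang, Lau, Kuo, Cheung, Pasupathy and Wright proved that, outside a flat region, the local minima of a simplified cost are signed shift truncations of $a_0$, provided $x_0$ is a single spike and the shifts of $a_0$ are nearly orthogonal. They asked how slowly the sparsity rate $\theta$ of a Bernoulli--Gaussian $x_0$ may decay with the kernel length. We prove an approximate form of their dichotomy for the exact Lasso cost, with no incoherence assumption, and show that $\theta$ need not decay at all. For a penalty of order $\sqrt{\log(1/\theta)}$, every local minimum either lies in a nearly flat region or is close to a signed shift truncation. The admissible rate and the error depend on the kernel only through the $L^6$ norm of its spectrum, which is at most $2$ for a generic long kernel. We also show that the nearly flat region has to be excluded.
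\end{abstract}

\section{Introduction}
Many signals consist of one short pattern repeated at a few unknown places. Examples are defects in microscopy images, spikes in neural recordings, and blurred edges in photographs. Such a signal is a convolution $y=a_0\cc x_0$ of a kernel $a_0\in\R^k$ with a sparse $x_0\in\R^m$, and sparse blind deconvolution asks for both factors. A common formulation is the \emph{bilinear Lasso}
\begin{equation}\label{eq:phi}
\min_{a\in\Sp}\varphi(a),\qquad \varphi(a)=\min_x\psi(a,x),\qquad \psi(a,x)=\tfrac12\|y-a\cc x\|^2+\lambda\|x\|_1 .
\end{equation}

Zhang et al.\ \cite{ZLK} observed numerically that the local minima of $\varphi$ are near signed shift truncations of $a_0$. Their Theorem 2.1 proves this, outside a region where the cost is constant, under three restrictions.

\textbf{\emph{A single spike}}: the signal $x_0$ has one nonzero entry.

\textbf{\emph{A simplified cost}}: the term $\|a\cc x\|^2$ in $\psi$ is replaced by $\|x\|^2$. This gives a surrogate $\widehat\varphi$ in closed form.

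\textbf{\emph{Nearly orthogonal shifts}}: normalized shift truncations that can be active together have a Gram matrix within $\lambda^2/6$ of the identity.

\smallskip
They conjecture that the conclusion is much more general. For Bernoulli--Gaussian $x_0$, they leave open how slowly the rate $\theta$ can decay with $k$.

Later geometric results allow random $x_0$ but change the objective. Kuo, Lau, Zhang and Wright \cite{KLZW} study a smoothed $\widehat\varphi$ near the spans of a few shifts. They need small shift coherence $\mu$ and $\theta\lesssim 1/((k\sqrt\mu+\sqrt k)\log^2k)$, which is about $k^{-3/4}$ for a generic kernel. Zhang, Kuo and Wright \cite{ZKW} study a preconditioned $\ell^4$ objective on a sublevel set determined by a coherence parameter. Their geometric theorem allows large $\theta$, and their initialization reaches this set for $\theta$ up to about $k^{-2/3}$. For $\varphi$ itself, Lau et al.\ \cite{LQK} give numerical evidence of a similar landscape and argue that $\varphi$, rather than $\widehat\varphi$, should be used for coherent kernels. In dictionary learning, Gribonval, Jenatton and Bach \cite{GJB} show that the Lasso cost has a local minimum near an incoherent ground truth, without describing the other minima. We know of no earlier classification of the local minima of $\varphi$.

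This paper removes the three restrictions together. We treat $\varphi$ itself, for a Bernoulli--Gaussian signal whose rate can be a constant independent of $k$, so that a number of copies of $a_0$ proportional to $k$ overlap at a typical sample. The shift coherence can be any fixed number below one. In exchange, the minima are located approximately rather than exactly. We do not supply an initialization or an exact recovery algorithm, as \cite{KLZW} does in its sparser regime.

Section 2 states the main theorem. Section 3 treats the surrogate and the nearly flat region, and Section 4 discusses limitations. The proofs are in the appendices.

Vectors in $\R^m$ are indexed modulo $m$. Vectors in $\R^k$ are padded with zeros when needed, and $\iota^*$ keeps the entries $0,\dots,k-1$. We write $s_j$ for the cyclic shift by $j$ and $C_a$ for the matrix of $x\mapsto a\cc x$, so that $(C_a^*r)_n=\ip{s_na}{r}$. The Euclidean norm and the operator norm are both written $\|\cdot\|$, and $\PS v=v/\|v\|$.

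\section{Symmetry and Global Geometry}
Let $a_0\in\Sp$ and $y=a_0\cc x_0$. The entries $x_0(i)=\omega_ig_i$ are formed from independent $\omega_i\sim\mathrm{Ber}(\theta)$ and $g_i\sim\mathcal N(0,1)$. In expectations and probabilities, $g$ denotes a standard normal variable.

\subsection{Shift Truncations and Spectral Spread}
Shifting $a_0$ and $x_0$ in opposite directions does not change $y$. The parts of the shifted kernels that fit in the window are the \emph{shift truncations}
\[
v_j=\iota^*s_{-j}a_0,\qquad |j|<k .
\]
We put $v_j=0$ for other $j$. For $\rho\in(0,1)$ define
\[
b(a)=\max_j|\ip a{v_j}|,\qquad \mathcal R_\rho=\{a\in\Sp: b(a)\le\rho\}.
\]
For a unit spike, the flat region excluded in \cite[Theorem 2.1]{ZLK} is exactly $\mathcal R_\lambda$. Gaussian amplitudes have no maximum, so we measure $\lambda$ against a high quantile instead:
\begin{equation}\label{eq:lambda}
\lambda=\rho\Lambda_*,\qquad \Lambda_*=\tfrac1{10}\sqrt{\log(1/\theta)} .
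\end{equation}

Our only assumption on the kernel is that its spectrum is not concentrated in a narrow band. Let $\F f(t)=\sum_nf_ne^{\mathrm int}$, and let $\|f\|_{(p)}$ be the $L^p$ norm of $\F f$ for the uniform probability measure on the circle. We assume $\|a_0\|_{(6)}\le M$.

Every kernel satisfies this with $M=\|a_0\|_1^{2/3}\le k^{1/3}$. A \emph{generic} kernel, meaning one drawn uniformly from $\Sp$, satisfies it with $M=2$ with probability tending to one as $k\to\infty$ (Lemma \ref{lem:generic}). The assumption does not force incoherence. For example, a normalized box of width $L$ has $M\le L^{1/3}$ and $\ip{a_0}{s_1a_0}=1-1/L$.

\subsection{Global Geometry on the Sphere}
The height of the landscape at $a$ is governed by the expected number of spikes large enough to be detected by $a$. We define
\[
N(a)=\theta m\,\Pp\Big(|g|>\frac{\lambda}{\max\{b(a),\rho\}}\Big).
\]

\begin{theorem}\label{thm:main}
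There is a numerical constant $C_0$ with the following property. For all $M\ge1$ and $\rho\in(0,1)$ there are $\theta_0,C,c>0$, depending only on $M$ and $\rho$, such that if
\[
\|a_0\|_{(6)}\le M,\qquad 0<\theta\le\theta_0,\qquad m\ge(k/\theta)^{C_0},
\]
and $\lambda$ is given by \eqref{eq:lambda}, then with probability at least $1-1/m$ both statements below hold.
\begin{enumerate}
\item[(i)] Every local minimum $\bar a$ of $\varphi$ over $\Sp$ either belongs to $\mathcal R_\rho$ or satisfies
\[
\big\|\bar a-\sigma\,\PS{v_j}\big\|\le C\lambda^{-1/4}
\]
for some shift $j$ and some $\sigma\in\{\pm1\}$.
\item[(ii)] Every $a\in\Sp$ satisfies $0\le\frac12\|y\|^2-\varphi(a)\le CN(a)/\lambda^2$. If $b(a)\ge\rho$, then also $\frac12\|y\|^2-\varphi(a)\ge cN(a)/\lambda^2$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{app:main}.\end{proof}

Given any level $\rho$ and any accuracy $\varepsilon$, one can therefore fix a rate $\theta>0$ and a penalty $\lambda$ that work for all kernels with $\|a_0\|_{(6)}\le M$, of every length. In this sense the answer to the question of \cite{ZLK} is that $\theta$ does not have to decay with $k$.

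Part (ii) shows that $\mathcal R_\rho$ is nearly flat. On it $\varphi$ is within $\theta^{1/200}\cdot\theta m$ of the trivial value $\frac12\|y\|^2$, whose mean is $\theta m/2$. Part (ii) also orders the landscape and shows that the minima described in (i) exist.

\begin{corollary}\label{cor:main}
On the event of Theorem \ref{thm:main}, the following hold with $C_2,C_3$ depending only on $M$ and $\rho$.
\begin{enumerate}
\item[(a)] If $b(a')\ge\max\{b(a),\rho\}+C_2/\lambda^2$, then $\varphi(a')<\varphi(a)$. In particular, a descent method started where $b\ge\rho+C_2/\lambda^2$ never enters $\mathcal R_\rho$.
\item[(b)] Every global minimum is within $C_3/\lambda$ of a signed, untruncated shift of $a_0$.
\item[(c)] If $\|v_j\|\ge\max\{\rho,\max_{l\ne j}|\ip{\PS{v_j}}{v_l}|\}+C_3/\lambda$, then $\varphi$ has a local minimum within $C_3/\lambda$ of each of $\pm\PS{v_j}$.
\end{enumerate}
\end{corollary}
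\begin{proof}See Appendix \ref{app:cor}.\end{proof}

The main obstacle in the proof is that $C_a$ can be very badly conditioned. The Lasso solution need not be unique, and the usual support recovery arguments do not apply on the whole sphere. We first bound the entries of every Lasso solution, using Gaussian concentration and no property of $C_a$. First order optimality then shows that a local minimum has a well spread spectrum. This lets us compare its Lasso solution with a superposition of one-spike solutions, so the set of active spikes is nearly independent of their signs. That independence yields a direction of negative curvature unless the point is near a single $\pm\PS{v_j}$.

\section{Further Extensions}
\subsection{The Simplified Objective}
The surrogate of \cite{ZLK} is
\[
\widehat\varphi(a)=\min_x\ \tfrac12\|y\|^2+\tfrac12\|x\|^2-\ip y{a\cc x}+\lambda\|x\|_1 .
\]
The same estimates apply to it when the spectrum has no very high peak.

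\begin{proposition}\label{prop:sur}
Under the hypotheses of Theorem \ref{thm:main}, suppose also that $\|a_0\|_{(\infty)}\le\theta^{-1/10}$. With probability at least $1-1/m$, every local minimum of $\widehat\varphi$ over $\Sp$ either belongs to $\mathcal R_\rho$ or is within $C/\lambda$ of some $\pm\PS{v_j}$.
\end{proposition}
\begin{proof}See Appendix \ref{app:sur}.\end{proof}

A generic kernel has $\|a_0\|_{(\infty)}=O(\sqrt{\log k})$, so the proposition allows $\theta$ of order $1/\log^5k$.

\subsection{The Nearly Flat Region}
In \cite{ZLK} the excluded region is exactly flat. For a long random signal, excluding only the exactly flat set is not enough, even when the shifts of the kernel are orthonormal.

\begin{proposition}\label{prop:flat}
Fix $\rho,p\in(0,1)$ and $p'\ge2$. Let $a_0=(1,0,\dots,0)\in\R^k$, $\theta=k^{-p}$ and $k^2\le m\le k^{p'}$, with $\lambda$ as in \eqref{eq:lambda}. With probability tending to one as $k\to\infty$, the point $\bar a=\PS{\iota^*y}$ is a strict local minimum of $\varphi$, with $\varphi(\bar a)<\frac12\|y\|^2$ and $b(\bar a)=o(1)$. Its distance to every signed, normalized shift truncation is $\sqrt2-o(1)$ or more.
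\end{proposition}
\begin{proof}See Appendix \ref{app:flat}.\end{proof}

For large $p'$ these parameters include cases covered by Theorem \ref{thm:main}. Hence the first alternative in part (i) cannot be deleted.

\section{Discussions}
The shift truncation geometry found in \cite{ZLK} is a property of the bilinear Lasso itself, and it survives both dense overlap and correlated shifts. Several limitations remain. The error bound decays only like $\log^{-1/8}(1/\theta)$. The constant $\theta_0$ from our proof is extremely small, and $C_0$ is not optimized. The penalty is tied to $\theta$ by \eqref{eq:lambda}, so the small penalties reached by continuation methods are not covered. Finally, for fixed $M,\rho$ and large $k$, a random point of the sphere typically lies in $\mathcal R_\rho$. Turning the theorem into a recovery guarantee requires a separate initialization.

\appendix
\section{Notations}
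The constants $C,c>0$, and those implicit in $O(\cdot)$, depend only on $M$ and $\rho$ and may change from line to line. We take $\theta_0$ so small that $\lambda$ exceeds any such constant that occurs. Put
\[
\Omega=\supp x_0,\qquad \eta=\theta^{1.01}m,\qquad \delta=\lambda^{-1/4}.
\]
Let $\soft_A(t)=\sign(t)(|t|-A)_+$ and $\clip_A(t)=t-\soft_A(t)$. Scalar functions act entrywise on vectors, and $\mathbf e_n$ is the $n$-th standard basis vector.

\textbf{Lasso solutions.} For $a\in\Sp$, let $x$ be any minimizer of $\psi(a,\cdot)$. Put $u=a\cc x$, $r=y-u$ and $\nu=\lambda\|x\|_1$. The optimality conditions give
\begin{equation}\label{eq:kkt}
\|C_a^*r\|_\infty\le\lambda,\quad (C_a^*r)_n=\lambda\sign x_n\ \text{ if }x_n\ne0,\quad \ip ru=\nu,\quad \varphi(a)=\tfrac12\|y\|^2-\tfrac12\|u\|^2 .
\end{equation}
The residual $r$ is the projection of $y$ onto the symmetric convex set $\{z:\|C_a^*z\|_\infty\le\lambda\}$. It is therefore an odd continuous function of $y$, with $\|r\|\le\|y\|$.

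\textbf{Scales.} For the given $a$, write
\[
\beta_j=\ip a{v_j},\quad b=\max\{b(a),\rho\},\quad \Lambda=\lambda/b,\quad N=N(a),\quad U=\sqrt N/\lambda,\quad S=\{j:|\beta_j|>\rho/3\}.
\]
Then $\lambda\le\Lambda\le\Lambda_*=\lambda/\rho$. Since $e^{-\Lambda_*^2/2}=\theta^{0.005}$, we have $\theta^{1.006}m\le N\le\theta m$. Thus $\lambda^p\eta\le N$ for each fixed $p$, and we absorb terms involving $\eta$ without further comment. The Hausdorff--Young and H\"older inequalities give
\begin{equation}\label{eq:S}
\Big(\sum_j\beta_j^4\Big)^{1/4}\le\|a\|_{(2)}\|a_0\|_{(4)}\le M,\qquad\text{so}\qquad |S|\le C .
\end{equation}
The usual Gaussian tail estimates give, for $-1\le t\le\Lambda$,
\begin{equation}\label{eq:tail}
\theta m\,\E(|g|-\Lambda-t/\Lambda)_+^2\le Ce^{-t}U^2,\qquad \theta m\,\Pp(|g|>\Lambda+2/\Lambda)\ge cN .
\end{equation}

\textbf{Clusters.} For an array $X\in\R^{\Omega\times S}$ let $\mathcal EX=\sum_{i,j}X_{ij}\mathbf e_{i+j}$. Norms of arrays are entrywise, and $\|\mathcal EX\|\le|S|^{1/2}\|X\|$. For each $n\in\Omega+S$ choose one representation $n=i+j$ and set $X_{ij}=x_n$. Set the remaining entries of $X$ to zero. Then
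\[
x=\mathcal EX+\xoff,\qquad \|x\|_1=\|X\|_1+\|\xoff\|_1 ,
\]
where $\xoff$ is the restriction of $x$ to the complement of $\Omega+S$.

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
We work on the events of Lemmas \ref{lem:unif} and \ref{lem:entries}, which hold together with probability at least $1-1/m$. The rest of this proof is deterministic. Lemma \ref{lem:entries} gives
\begin{equation}\label{eq:l2}
\|x\|^2\le C\nu+\eta,\qquad \|\xoff\|^2\le C\lambda\|\xoff\|_1+\eta .
\end{equation}

\textbf{Step 1: The size of the Lasso solution.}
By Lemma \ref{lem:approx} there is $a_\flat\in\R^k$ with $\|a_\flat-a_0\|\le\theta^{0.1}$ and $\|a_\flat\|_{(\infty)}\le C\theta^{-0.1}$. For $A=\Lambda+t/\Lambda$ with $-1\le t\le\Lambda$, define the approximate residual
\[
r_A=a_\flat\cc\clip_A(x_0).
\]
We have $y-r_A=a_0\cc\soft_A(x_0)+(a_0-a_\flat)\cc\clip_A(x_0)$. Lemma \ref{lem:unif}(a) and \eqref{eq:tail} therefore give
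\begin{equation}\label{eq:yr}
\|y-r_A\|^2\le Ce^{-t}U^2+C\eta .
\end{equation}
Let $e\in\R^k$ with $\|e\|\le2$, and apply Lemma \ref{lem:unif}(b) to $z=r_A$. Here $c_j(g)=\ip{s_je}{a_\flat}\clip_A(g)$, and $\ip{s_je}{a_\flat}$ is within $2\theta^{0.1}$ of $\ip e{v_j}$. By \eqref{eq:on},
\begin{equation}\label{eq:rAon}
\sum_{i\in\Omega,\,j\in S}\big((C_e^*r_A)_{i+j}-\ip e{v_j}\clip_A(g_i)\big)^2\le C\eta .
\end{equation}
If $n\notin\Omega+S$, only $j\notin S$ contribute to the maximum in \eqref{eq:off}. Cauchy--Schwarz then gives
\begin{equation}\label{eq:pair}
\Big|\ip{r_A}{e\cc x}-\sum_{i,j}\ip e{v_j}\clip_A(g_i)X_{ij}\Big|\le\Big(1.2A\max_{j\notin S}|\ip e{v_j}|+2\Big)\|\xoff\|_1+C\sqrt\eta\,\|x\| .
\end{equation}
For $e=a$ the bracket is at most $0.4\rho(\Lambda+1)+2\le\lambda/2$, and the sum is at most $bA\|X\|_1$. By \eqref{eq:kkt}, $\nu+\|u\|^2=\ip{r_A}u+\ip{y-r_A}u$. Since $\lambda=b\Lambda$, we obtain
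\begin{equation}\label{eq:basic}
\tfrac12\|u\|^2-\frac{bt}{\Lambda}\|X\|_1+\frac\lambda2\|\xoff\|_1\le Ce^{-t}U^2+C\eta+C\sqrt\eta\,\|x\| .
\end{equation}
Take $t=-1$ and use \eqref{eq:l2} and $b/\Lambda\ge\rho^2/\lambda$. This gives $\|u\|^2+\nu/\lambda^2+\lambda\|\xoff\|_1\le CU^2+C\sqrt{\eta\nu}$. The last term is at most $\nu/(2\lambda^2)+C\lambda^2\eta$. Hence, for every $a$,
\begin{equation}\label{eq:upper}
\|u\|\le CU,\qquad \nu\le CN,\qquad \|x\|\le C\sqrt N,\qquad \lambda\|\xoff\|_1\le CU^2,\qquad \|r-r_\Lambda\|\le CU .
\end{equation}

Now suppose $b(a)\ge\rho$, and choose $j_0$ with $|\beta_{j_0}|=b$. We have $g\soft_\Lambda(g)=\soft_\Lambda(g)^2+\Lambda|\soft_\Lambda(g)|$, so Lemma \ref{lem:unif}(a) gives
\[
\psi\big(a,\beta_{j_0}s_{j_0}\soft_\Lambda(x_0)\big)=\tfrac12\|y\|^2-\tfrac12b^2\theta m\,\E\soft_\Lambda(g)^2+O(\lambda\eta).
\]
By \eqref{eq:kkt} and \eqref{eq:tail}, $\|u\|^2\ge cU^2$. Together with \eqref{eq:upper}, this proves (ii). Using this lower bound in \eqref{eq:basic}, with $t$ a large enough constant, we also get
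\begin{equation}\label{eq:lower}
\nu\ge cN .
\end{equation}

\textbf{Step 2: Optimality conditions in the kernel.}
From now on $a$ is a local minimum of $\varphi$ with $b(a)>\rho$. Since $\psi(a',x')\ge\varphi(a')$, the pair $(a,x)$ is a local minimum of $\psi$. Let $f\in\R^k$ be orthogonal to $a$, let $w$ be supported in $\supp x$, and consider the curve
\[
a(t)=\frac{a+tf}{\sqrt{1+t^2\|f\|^2}},\qquad x(t)=\sqrt{1+t^2\|f\|^2}\,(x+tw).
\]
Along it $\psi$ is smooth near $t=0$. By \eqref{eq:kkt}, the coefficient of $t$ is $-\ip r{f\cc x}$, and it must vanish. Since $\ip r{a\cc x}=\nu$, this gives
\begin{equation}\label{eq:first}
\ip r{e\cc x}=\nu\ip ae\qquad\text{for all }e\in\R^k .
\end{equation}
The coefficient of $t^2$ is $\frac12\|f\cc x+a\cc w\|^2-\ip r{f\cc w}+\frac\nu2\|f\|^2$, and it must be nonnegative. With $Q^2=\|f\cc x\|^2+\nu\|f\|^2$ we get $\ip r{f\cc w}\le\|a\cc w\|^2+Q^2$. Rescaling $w$ gives $|\ip r{f\cc w}|\le2Q\|a\cc w\|$. So $a\cc w\mapsto\ip r{f\cc w}$ is a well defined linear functional of norm at most $2Q$. Representing it by a vector, we find $q\in\R^m$ with
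\begin{equation}\label{eq:second}
\|q\|^2\le4\big(\|f\cc x\|^2+\nu\|f\|^2\big),\qquad C_a^*q=C_f^*r\ \text{ on }\supp x .
\end{equation}

\textbf{Step 3: The kernel is near a combination of a few truncations.}
For $j\in S$, Lemma \ref{lem:approx} gives $h_j\in\R^k$ with $\|h_j-v_j\|\le\delta^2$ and $\|h_j\|_{(\infty)}\le C\delta^{-2}$. Define
\[
\alpha_j=\frac1\nu\sum_{i\in\Omega}\clip_\Lambda(g_i)X_{ij},\qquad v=\sum_{j\in S}\alpha_jv_j,\qquad h=\sum_{j\in S}\alpha_jh_j .
\]
Then $\sum_j|\alpha_j|\le\Lambda/\lambda\le1/\rho$, so $\|h-v\|\le C\delta^2$. Let $e$ be $a$ or one of the $h_j$. By \eqref{eq:upper}, $\|e\cc x\|\le C\delta^{-2}\sqrt N$, and so
\[
|\ip{r-r_\Lambda}{e\cc x}|\le C\delta^{-2}N/\lambda=C\delta^2N .
\]
By \eqref{eq:pair} and \eqref{eq:upper}, $\ip{r_\Lambda}{e\cc x}=\nu\ip ve+O(U^2)$. Comparing with \eqref{eq:first} and using \eqref{eq:lower}, we get $\ip{a-v}e=O(\delta^2)$. It follows that $\ip{a-v}{a-h}=O(\delta^2)$, and hence
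\begin{equation}\label{eq:near}
\|a-v\|+\|a-h\|\le C\delta .
\end{equation}

\textbf{Step 4: The shifts of $a$ within a cluster are well conditioned.}
Let $\varepsilon\in[\delta,1]$. By \eqref{eq:near} and Lemma \ref{lem:approx}, there is $h'\in\R^k$ with $\|a-h'\|\le C\varepsilon$ and $2\|h'\|_{(\infty)}^2\le K$, where $K=C/\varepsilon^2\ge1$. Then $(|\F a|^2-K)_+\le2|\F(a-h')|^2$. By Parseval's identity,
\begin{equation}\label{eq:excess}
\text{the mean of }(|\F a|^2-K)_+\text{ is at most }C\varepsilon^2,
\end{equation}
both over the circle and over the grid $\{2\pi n/m\}$.

First fix a constant $\varepsilon$ for which this bound is at most $1/4$. As $|\F a|^2$ has mean one, the set $\{|\F a|\ge1/2\}$ has measure at least $1/(2K)$. Let $\xi\in\R^S$ be a unit vector. By Nazarov's inequality (F2) and \eqref{eq:S}, the set where $|\sum_{j\in S}\xi_je^{\mathrm ijt}|<c$ has measure at most $1/(4K)$ if $c$ is small enough. Integrating $|\F a|^2|\sum_j\xi_je^{\mathrm ijt}|^2$ gives, for a constant $c_1>0$,
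\begin{equation}\label{eq:G}
G:=\big(\ip{s_ja}{s_la}\big)_{j,l\in S}\succeq c_1I .
\end{equation}

Next fix a possibly smaller constant $\varepsilon$, for which the bound in \eqref{eq:excess} is at most $c_1/(2|S|)$. For the corresponding $K$, let $T=(T_{n-n'})$ be the circulant matrix with eigenvalues $\min\{|\F a(2\pi n/m)|^2,K\}$. Its entries differ from those of $C_a^*C_a$ by at most $c_1/(2|S|)$. Thus
\begin{equation}\label{eq:T}
0\preceq T\preceq C_a^*C_a,\qquad \|T\|\le C,\qquad (T_{j-l})_{j,l\in S}\succeq\tfrac{c_1}2I .
\end{equation}

\textbf{Step 5: Comparison with one-spike solutions.}
Write $\beta_S=(\beta_j)_{j\in S}$. For $g\in\R$ define
\[
\xi(g)=\arg\min_{\xi\in\R^S}\ \tfrac12\xi^*G\xi-\clip_{\Lambda+1}(g)\ip{\beta_S}\xi+\lambda\|\xi\|_1,\qquad \zeta(g)=\clip_{\Lambda+1}(g)\beta_S-G\xi(g).
\]
Then $\zeta(g)$ is a subgradient of $\lambda\|\cdot\|_1$ at $\xi(g)$. The map $\xi$ is odd and vanishes on $[-\Lambda,\Lambda]$. By \eqref{eq:G}, it is a $C$-Lipschitz function of $\clip_{\Lambda+1}(g)$. With $\ell(g)=\min\{(|g|-\Lambda)_+,1\}$ we have
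\begin{equation}\label{eq:xi}
c\,\ell(g)\le\|\xi(g)\|\le C\ell(g).
\end{equation}
The lower bound holds because $|\zeta_{j_0}(g)|\le\lambda$ forces $|(G\xi(g))_{j_0}|\ge b\,\ell(g)$. Set
\[
\Xi_{ij}=\xi_j(g_i),\qquad x^\circ=\mathcal E\Xi=\sum_{j\in S}s_j\xi_j(x_0),\qquad D=X-\Xi,\qquad \Delta=x-x^\circ=\mathcal ED+\xoff .
\]
Lemma \ref{lem:unif}(a) and \eqref{eq:tail} give $\sum_{i\in\Omega}\ell(g_i)^2\le CU^2$, so $\|\Xi\|\le CU$. We claim that
\begin{equation}\label{eq:D}
\|D\|\le C\delta U .
\end{equation}

Apply Lemma \ref{lem:unif}(b) with $e=a$ to $r^\circ=r_{\Lambda+1}-h\cc x^\circ$. Now
\[
c_j(g)=\ip{s_ja}{a_\flat}\clip_{\Lambda+1}(g)-\sum_{l\in S}\ip{s_ja}{s_lh}\,\xi_l(g).
\]
For $j\in S$, \eqref{eq:near} and \eqref{eq:xi} give $c_j(g)=\zeta_j(g)+O(\theta^{0.1}\lambda+\delta\ell(g))$. By \eqref{eq:on}, the array $(C_a^*r^\circ)_{i+j}-\zeta_j(g_i)$ has norm at most $C\delta U$. For $j\notin S$ we have
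\[
|c_j(g)|\le(\rho/3+\theta^{0.1})(\Lambda+1)+C\le\lambda/2 .
\]
So \eqref{eq:off} gives $\ip{C_a^*r^\circ}{\xoff}\le0.7\lambda\|\xoff\|_1+C\sqrt{\eta N}$. The subgradient inequality gives $\sum_{i,j}\zeta_j(g_i)D_{ij}\le\lambda\|X\|_1-\lambda\|\Xi\|_1$. Altogether,
\[
\ip{r^\circ}{a\cc\Delta}\le\lambda\|X\|_1-\lambda\|\Xi\|_1+0.7\lambda\|\xoff\|_1+C\delta U\|D\|+C\sqrt{\eta N}.
\]
On the other hand, \eqref{eq:kkt} and $\|x^\circ\|_1\le\|\Xi\|_1$ give
\[
\ip r{a\cc\Delta}\ge\lambda\|X\|_1-\lambda\|\Xi\|_1+\lambda\|\xoff\|_1 .
\]
We have $r^\circ-r=a\cc\Delta+(a-h)\cc x^\circ-(y-r_{\Lambda+1})$. The second term has norm $O(\delta U)$ by Lemma \ref{lem:unif}(a) and \eqref{eq:near}. So does the third, by \eqref{eq:yr} with $t=\Lambda$. Subtracting the last two displays therefore yields
\begin{equation}\label{eq:gap}
\|a\cc\Delta\|^2+\lambda\|\xoff\|_1\le C\delta U\|D\|+C\delta^2U^2 .
\end{equation}

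To bound the left side from below, obtain $X'$ from $X$ by setting to zero the entries of modulus above the level $C_1\lambda$ of Lemma \ref{lem:entries}. Put $D'=X'-\Xi$. Then $\|D-D'\|^2\le\eta$ and $\|D'\|_\infty\le C\lambda$. In
\[
\|T^{1/2}\mathcal ED'\|^2=\sum_{i,i'\in\Omega}\ \sum_{j,l\in S}D'_{ij}D'_{i'l}\,T_{i-i'+j-l},
\]
the terms with $i=i'$ contribute at least $\frac{c_1}2\|D'\|^2$, by \eqref{eq:T}. The other terms contribute $O(\lambda^2\eta)$, by Lemma \ref{lem:unif}(c). Also by \eqref{eq:T},
\[
\|T^{1/2}\mathcal ED'\|\le\|a\cc\Delta\|+C\|\xoff\|+C\sqrt\eta .
\]
With \eqref{eq:l2}, this gives $\|D\|^2\le C(\|a\cc\Delta\|^2+\lambda\|\xoff\|_1+\lambda^2\eta)$. By \eqref{eq:gap}, $\|D\|^2\le C\delta U\|D\|+C\delta^2U^2$, which proves \eqref{eq:D}.

\textbf{Step 6: The second order condition selects one truncation.}
By \eqref{eq:xi}, \eqref{eq:tail} and Lemma \ref{lem:unif}(a), some $j\in S$ satisfies
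\[
\sum_{i\in\Omega}|\Xi_{ij}|\ge cN/\lambda .
\]
Fix this $j$. The number of $i$ with $\Xi_{ij}\ne0$ is at most $\Lambda^2\|\soft_{\Lambda-1/\Lambda}(x_0)\|^2\le CN$. Let $J=\{i:X_{ij}\Xi_{ij}>0\}$. Outside $J$ we have $|\Xi_{ij}|\le|D_{ij}|$, so \eqref{eq:D} and Cauchy--Schwarz give
\begin{equation}\label{eq:J}
\sum_{i\notin J}|\Xi_{ij}|\le C\delta N/\lambda .
\end{equation}

Take $f=h_j-\ip{h_j}aa$ in \eqref{eq:second}. By \eqref{eq:upper}, $\|q\|\le C\delta^{-2}\sqrt N\le\sqrt m$. Put
\[
\kappa=\frac{\ip f{v_j}}{\beta_j}=\frac{\ip{h_j}{v_j}}{\beta_j}-\ip{h_j}a,\qquad\text{so that }|\kappa|\le6/\rho .
\]
For $i\in J$ let $\sigma_i$ be the common sign of $x_{i+j}=X_{ij}$ and $\Xi_{ij}$. Then $(C_a^*r)_{i+j}=\lambda\sigma_i$. Also $\zeta_j(g_i)=\lambda\sigma_i$, which implies $\clip_\Lambda(g_i)=\lambda\sigma_i/\beta_j+O(1)$. Use \eqref{eq:rAon} with $e=h_j$, together with $\|C_{h_j}^*(r-r_\Lambda)\|\le C\delta^{-2}U\le C\sqrt N$. We obtain
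\begin{equation}\label{eq:q}
(C_a^*q)_{i+j}=(C_f^*r)_{i+j}=\lambda\kappa\sigma_i+\varepsilon_i\quad(i\in J),\qquad \sum_{i\in J}\varepsilon_i^2\le CN .
\end{equation}

Let $B=\lambda|\kappa|$ and $W=\sum_{i\in\Omega}\Xi_{ij}\clip_B\big((C_a^*q)_{i+j}\big)$. The function $\clip_B$ is $1$-Lipschitz, bounded by $B$, and fixes $\pm\lambda\kappa$. So \eqref{eq:J} and \eqref{eq:q} give
\[
|W|\ge\lambda|\kappa|\Big(\sum_{i\in J}|\Xi_{ij}|-\sum_{i\notin J}|\Xi_{ij}|\Big)-CU\sqrt N\ge c|\kappa|N-CN/\lambda .
\]
Lemma \ref{lem:unif}(d), applied to $\xi_j$ and $s_{-j}q$, gives $|W|\le CU\|q\|+\eta\le C\delta^2N$. Hence $|\kappa|\le C\delta^2$.

Finally, let $P$ be the orthogonal projection onto $a^\perp$. Then
\[
\|Pv_j\|^2=\ip{Ph_j}{v_j}+\ip{v_j-h_j}{Pv_j}\le|\kappa\beta_j|+\delta^2\le C\delta^2 .
\]
Since $\|v_j\|\ge|\beta_j|>\rho/3$, the sine of the angle between $a$ and $v_j$ is at most $C\delta$. This proves (i).\qed

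\section{Proof of Corollary \ref{cor:main}}\label{app:cor}
(a) Write $b=\max\{b(a),\rho\}$ and $b'=b(a')\le1$. The function $e^{t^2/2}\Pp(|g|>t)$ decreases for $t\ge0$. Hence
\[
N(a)/N(a')\le\exp\big(-\tfrac12\lambda^2(b^{-2}-b'^{-2})\big)\le\exp\big(-\lambda^2(b'-b)\big)\le e^{-C_2}.
\]
For $C_2$ large, Theorem \ref{thm:main}(ii) gives $\varphi(a')<\varphi(a)$.

(b) Since $b(a_0)=1$ and $\lambda$ is large, (a) shows that a global minimum has $b(a)>1-C_2/\lambda^2$. Its squared distance to the nearest $\pm s_{-j}a_0$ is $2-2b(a)$.

(c) Consider the spherical cap of radius $\varepsilon=C_3/(2\lambda)$ about $\PS{v_j}$. On it,
\[
\ip a{v_j}=\|v_j\|\big(1-\tfrac12\|a-\PS{v_j}\|^2\big)\ge\|v_j\|-\varepsilon .
\]
By hypothesis this is at least $\rho$ and at least $|\ip a{v_l}|$ for each $l\ne j$. So $b(a)=\ip a{v_j}$ on the cap. This value is larger at the center than on the boundary by at least $\rho\varepsilon^2/2$, which exceeds $C_2/\lambda^2$ for $C_3$ large. By (a), the continuous function $\varphi$ attains its minimum over the cap in the interior. The other sign follows because $\varphi$ is even.\qed

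\section{Proof of Proposition \ref{prop:sur}}\label{app:sur}
Work on the event of Lemma \ref{lem:unif}, and let $a$ be a local minimum of $\widehat\varphi$ with $b(a)>\rho$. The inner minimizer is $x=\soft_\lambda(p)$, where $p=C_a^*y$. Put $I=\supp x$ and $\gamma=\ip px$. Let $f\perp a$ be a unit vector, and let $w$ be the restriction of $C_f^*y$ to $I$. Along the curve $(a\cos t+f\sin t,\ x+tw)$, the coefficient of $t^2$ in the joint objective is $\frac12(\gamma-\|w\|^2)$. Therefore
\begin{equation}\label{eq:sur}
\sum_{n\in I}(C_f^*y)_n^2\le\gamma=\sum_n|p_n|(|p_n|-\lambda)_+\le C\lambda^2\sum_n\big(|p_n|-\lambda+b/\Lambda\big)_+^2 .
\end{equation}

By the extra hypothesis, Lemma \ref{lem:unif}(b) applies to $z=y$. For $e=a$ it has $c_j(g)=\beta_jg$. By \eqref{eq:on}, the indices $n\in\Omega+S$ contribute at most $C\|\soft_{\Lambda-1/\Lambda}(x_0)\|^2+C\eta\le CU^2$ to the last sum. For $j\notin S$ we have $|\beta_jg_i|\le\lambda/2$ unless $|g_i|>\frac32\Lambda_*$. So \eqref{eq:S} and \eqref{eq:counts} give
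\[
\sum_{i\in\Omega,\,j\notin S}(|\beta_jg_i|-\lambda/2)_+^2\le\sum_j\beta_j^4\sum_{i\in\Omega}g_i^4\,\mathbf 1\{|g_i|>\tfrac32\Lambda_*\}\le C\eta .
\]
By \eqref{eq:off}, the indices $n\notin\Omega+S$ then contribute $O(\eta)$. Thus $\gamma\le CN$.

Choose $j$ with $|\beta_j|=b$. Apply Lemma \ref{lem:unif}(a) to $\clip_{1/\Lambda}\circ\soft_{\Lambda+1/\Lambda}$ and use \eqref{eq:tail}. This shows that at least $cN$ indices $i\in\Omega$ have $|g_i|>\Lambda+1/\Lambda$. By \eqref{eq:on}, all but $C\lambda^2\eta$ of them have $i+j\in I$. Restrict the left side of \eqref{eq:sur} to these indices and use \eqref{eq:on} with $e=f$. We get $\lambda\sqrt N\,|\ip f{v_j}|\le C\sqrt N$. This holds for every unit $f\perp a$, and $\|v_j\|>\rho$, so the claim follows.\qed

\section{Proof of Proposition \ref{prop:flat}}\label{app:flat}
Here $y=x_0$. Put $w=\iota^*y$. With probability tending to one, $\|w\|^2=(1+o(1))\theta k$ and $\|y\|_\infty\le\log m$.

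For $n\ne0$, each of $\ip{s_nw}y$ and $\ip{s_nw}w$ is a sum of $y_iy_{i+n}$ over a fixed set of indices $0\le i<k$. The edges $\{i,i+n\}$ form disjoint paths. Indeed, a cycle would place a coset of a nontrivial subgroup of $\mathbb Z_m$ inside an interval shorter than $m/2$. Split the edges into two matchings and apply Chernoff's bound. With probability tending to one, each sum has $O(\theta^2k+\log m)$ nonzero terms. Given $(|y_i|)_i$, the signs of these terms are independent and uniform, because there are no cycles. Hoeffding's inequality and a union bound give, with probability tending to one,
\[
\max_{n\ne0}\big(|\ip{s_nw}y|+|\ip{s_nw}w|\big)=O\big((\theta\sqrt k+1)\log^3m\big)=o(\|w\|).
\]

For $a$ near $\bar a=w/\|w\|$, take $x=(\ip aw-\lambda)\mathbf e_0$, whose coefficient is positive. With $r=y-a\cc x$ we have $(C_a^*r)_0=\lambda$. The other entries of $C_a^*r$ are $o(1)$ at $a=\bar a$, so they have modulus less than $\lambda$ on a neighborhood of $\bar a$. On that neighborhood $x$ solves the Lasso, and
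\[
\varphi(a)=\tfrac12\|y\|^2-\tfrac12(\ip aw-\lambda)^2 .
\]
This has a strict local minimum at $\bar a$. The nonzero $v_j$ are the standard basis vectors of $\R^k$, and $b(\bar a)=\|\bar a\|_\infty\le\log m/\|w\|=o(1)$.\qed

\section{Auxiliary Lemmas}
Besides textbook concentration inequalities, we use the following published results. Their constants are numerical, and $|E|$ denotes normalized measure on the circle.
\begin{enumerate}
\item[(F1)] \emph{Kolmogorov's inequality} \cite{Zyg}. If $p$ is the partial Fourier sum of a complex measure $\mu$ over any finite interval of frequencies, then $|\{|p|>t\}|\le C\|\mu\|_{TV}/t$ for all $t>0$.
\item[(F2)] \emph{Nazarov's inequality} \cite{Naz}. If $p(t)=\sum_{j\in S}\xi_je^{\mathrm ijt}$ with $S\subset\mathbb Z$ finite, and $|E|>0$, then $\sum_j|\xi_j|\le(C/|E|)^{|S|-1}\sup_E|p|$.
\item[(F3)] \emph{Cut norm decay} \cite[Theorem 1.5]{RV}. Let $A$ be an $m\times m$ matrix with zero diagonal, and let $\Omega$ contain each index independently with probability $\theta$. Then
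\[
\E\|A_{\Omega\times\Omega}\|_{\infty\to1}\le C\theta^2\|A\|_{\infty\to1}+C\theta^{3/2}\big(\|A\|_{\rm Col}+\|A^*\|_{\rm Col}\big),
\]
where $\|A\|_{\rm Col}$ is the sum of the column norms. The right side is at most $C\theta^{3/2}m\|A\|$.
\item[(F4)] \emph{Contraction} \cite[(4.20)]{LT}. For independent uniform signs $\epsilon_i$, $1$-Lipschitz functions $\phi_i$ vanishing at $0$, and bounded $\mathcal T\subset\R^m$, we have $\E\sup_{t\in\mathcal T}\sum_i\epsilon_i\phi_i(t_i)\le\E\sup_{t\in\mathcal T}\sum_i\epsilon_it_i$.
\item[(F5)] \emph{Gaussian enlargement} \cite{Mau}. For a standard Gaussian vector $\mathbf g$ and a closed set $\mathcal A$, we have $\Pp(\mathbf g\in\mathcal A)\,\Pp(\operatorname{dist}(\mathbf g,\mathcal A)>t)\le e^{-t^2/4}$.
\end{enumerate}

Let $\mathcal L$ be the class of odd $\lambda$-Lipschitz functions on $\R$.

\begin{lemma}[Uniform estimates]\label{lem:unif}
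Under the hypotheses of Theorem \ref{thm:main}, with probability at least $1-m^{-2}$ we have $\|x_0\|_\infty\le\log m$,
\begin{equation}\label{eq:counts}
|\Omega|\le2\theta m,\qquad |\Omega\cap(\Omega+\tau)|\le2\theta^2m\quad(0<|\tau|<k),\qquad \sum_{i\in\Omega}g_i^4\,\mathbf 1\{|g_i|>\tfrac32\Lambda_*\}\le\eta,
\end{equation}
and the following hold simultaneously for all values of their parameters.
\begin{enumerate}
\item[(a)] For $f,f'\in\R^k$ of norm at most $2$, $|\tau|<k$ and $\chi,\chi'\in\mathcal L$,
\begin{gather*}
\big|\ip{s_\tau f\cc\chi(x_0)}{f'\cc\chi'(x_0)}-\theta m\ip{s_\tau f}{f'}\,\E[\chi(g)\chi'(g)]\big|\le\eta,\\
\big|\|\chi(x_0)\|_1-\theta m\,\E|\chi(g)|\big|\le\eta .
\end{gather*}
\item[(b)] Let $z=\sum_ls_{\tau_l}f_l\cc\chi_l(x_0)$ have at most $\lambda$ terms, with $|\tau_l|<k$, $\chi_l\in\mathcal L$, $f_l\in\R^k$ and $\|f_l\|_{(\infty)}\le\lambda\theta^{-0.1}$. For $e\in\R^k$ with $\|e\|\le2$ and $|j|<2k$, put $c_j(g)=\sum_l\ip{s_je}{s_{\tau_l}f_l}\chi_l(g)$. Then
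\begin{gather}
\sum_{i\in\Omega}\big((C_e^*z)_{i+j}-c_j(g_i)\big)^2\le\eta\qquad\text{for each }j,\label{eq:on}\\
\sum_n\Big(|(C_e^*z)_n|-1.2\max_j|c_j(x_0(n-j))|-1\Big)_+^2\le\eta .\label{eq:off}
\end{gather}
\item[(c)] For $a\in\Sp$ and $1\le K\le\lambda$, let $T$ be the circulant matrix with eigenvalues $\min\{|\F a(2\pi n/m)|^2,K\}$. For $|\tau|<2k$ and $z,z'\in[-1,1]^\Omega$,
\[
\Big|\sum_{i\ne i'}z_iz'_{i'}T_{i-i'+\tau}\Big|\le\eta .
\]
\item[(d)] For $a\in\Sp$, $\chi\in\mathcal L$, $0\le B\le\lambda^2$ and $q\in\R^m$ with $\|q\|\le\sqrt m$,
\[
\big|\ip{\chi(x_0)}{\clip_B(C_a^*q)}\big|\le\|q\|\big(\theta m\,\E\chi(g)^2\big)^{1/2}+\eta .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof constants are numerical. Replace each $g_i$ by $\clip_{\log m}(g_i)$. This preserves symmetry. The probability that it changes $x_0$, and the changes in the scalar expectations above, decay faster than any power of $m$. In (c) we take as our statistic the maximum over $z,z'$. In (d) we take the supremum of the left side over $\|q\|\le Q$, where $Q\in[0,\sqrt m]$ is a further parameter.

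\textbf{Concentration.} Put $H=k\theta^{-1}\log m$. We claim that changing one entry of $x_0$ changes each statistic by at most $H^C$. For \eqref{eq:counts}, (a) and (b), one entry affects $O(k)$ summands, each bounded by a fixed power of $H$. For (d) the change is at most $2B\lambda\log m$. For (c) it is at most $2\sum_n|T_n|$. The function $\min\{|\F a|^2,K\}$ is bounded by $k$, and is $k^2$-Lipschitz by Bernstein's inequality. By Cauchy--Schwarz its Fourier coefficients have $\ell^1$ norm at most $3k^2$. The $T_n$ are their periodization, so $\sum_n|T_n|\le3k^2$.

Apart from the shifts, the parameters are at most $\lambda+2$ vectors in $\R^k$ of norm at most $H^C$, at most $\lambda$ functions in $\mathcal L$, and the scalars $K$, $B$ and $Q/\sqrt m$. Measure the functions in the uniform norm on $[-\log m,\log m]$. Each statistic is then $mH^C$-Lipschitz in these parameters, uniformly in $x_0$. The class $\mathcal L$ has an $\varepsilon$-net of size $\exp(C\lambda\log m/\varepsilon)$. So a set of $\exp(H^{C'})$ parameter values approximates every statistic to within $\theta^3m$.

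By McDiarmid's inequality, a fixed statistic deviates from its mean by more than $\theta^3m$ with probability at most $2\exp(-2\theta^6m/H^{2C})$. For $C_0$ large, a union bound shows that all the statistics are within $3\theta^3m$ of their means, with the stated probability. It remains to estimate the means.

\textbf{Means.} In (a) and the first two parts of \eqref{eq:counts}, the means follow from independence and oddness. The third sum in \eqref{eq:counts} has mean $O(\Lambda_*^3\theta^{1+9/800}m)\le\eta/2$.

For (b), fix $n$. Then $W=(C_e^*z)_n$ is the sum of the independent centered variables $Z_j=c_j(x_0(n-j))$. Since $\|C_e^*f_l\|\le\|e\|\|f_l\|_{(\infty)}$,
\[
\sum_j\E Z_j^2=\theta\,\E\Big\|\sum_l\chi_l(g)C_e^*s_{\tau_l}f_l\Big\|^2\le V:=4\lambda^6\theta^{0.8}.
\]
Thus the sum in \eqref{eq:on} has mean at most $\theta mV\le\eta/2$. The $n$-th summand in \eqref{eq:off} vanishes unless $|W|\ge1$ and $|W|\ge1.2\max_j|Z_j|$. In that case it is at most $W^4$, and $|W|\le6|W-Z_j|$ for every $j$. Put $R=\sum_{j\ne l}Z_jZ_l$. From $W^4=W^2\sum_jZ_j^2+W^2R$ and $W^2R\le\frac12W^4+\frac12R^2$ we then get
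\[
W^4\le72\sum_jZ_j^2(W-Z_j)^2+R^2 .
\]
The right side has mean at most $74V^2$, and $74V^2m\le\eta/2$.

For (c), apply (F3) to the matrix $(T_{i-i'+\tau})_{i,i'}$ with its diagonal removed. This matrix has norm at most $2\lambda$, so the mean is $O(\lambda\theta^{3/2}m)\le\eta/2$.

For (d), the absolute value can be dropped by replacing $q$ with $-q$. Given their moduli, the entries of $\chi(x_0)$ have independent uniform signs. By (F4), the mean is at most
\[
\E\sup_{\|q\|\le Q}\ip{\chi(x_0)}{C_a^*q}=Q\,\E\|a\cc\chi(x_0)\|\le Q\big(\theta m\,\E\chi(g)^2\big)^{1/2}.\qedhere
\]
\end{proof}

\begin{lemma}[Lasso solutions have few large entries]\label{lem:entries}
There is $C_1=C_1(M,\rho)$ such that, on the event of Lemma \ref{lem:unif} and outside a further event of probability $m^{-2}$, every $a\in\Sp$ and every minimizer $x$ of $\psi(a,\cdot)$ satisfy
\[
\sum_ix_i^2\,\mathbf 1\{|x_i|>C_1\lambda\}\le\eta .
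\]
\end{lemma}

\begin{proof}
Condition on a set $\Omega$ satisfying the second bound in \eqref{eq:counts}. Write $y=Y\mathbf g$, where $\mathbf g\in\R^\Omega$ is standard Gaussian and $Y$ has columns $s_ia_0$, $i\in\Omega$. Then $\|Y\|^2\le k$, and
\[
\|Y^*Y-I\|_F^2\le2\theta^2m\|a_0\|_{(4)}^4,\qquad \operatorname{tr}(Y^*Y)^3\le\operatorname{tr}(C_{a_0}^*C_{a_0})^3=m\|a_0\|_{(6)}^6 ,
\]
where the second inequality follows from interlacing. So the sum of the $d$ largest eigenvalues of $Y^*Y$ (all of them if $d>|\Omega|$) is at most $d+C\min\{\theta\sqrt{md},\,m^{1/3}d^{2/3}\}$. Bounding the minimum by the geometric mean with weights $3/4$ and $1/4$, this is at most
\[
\Gamma(d):=d+C\theta^{3/4}m^{11/24}d^{13/24}.
\]

\textbf{A nearby observation.} Fix an $m^{-10}$-net of $\Sp$ with at most $m^{11k}$ points. For $1\le n\le m$ put
\[
L_n=\log(2em/n),\qquad d=\lceil nL_n+11k\log m\rceil,\qquad \Gamma=\Gamma(d).
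\]
There are at most $e^d$ triples $(a',J,\sigma)$ with $a'$ in the net, $J$ a set of $n$ indices, and $\sigma\in\{\pm1\}^J$. Let $\Pi$ project onto the top $d$ eigenvectors of $Y^*Y$. For each triple, let $\mathcal A$ be the set of $\mathbf g'\in\R^\Omega$ such that
\begin{equation}\label{eq:half}
\sum_{i\in J}\sigma_i(C_{a'}^*r')_i\le0\qquad\text{and}\qquad\|Y\Pi\mathbf g'\|\le2\sqrt\Gamma ,
\end{equation}
where $r'$ is the Lasso residual for the kernel $a'$ and the observation $y'=Y\mathbf g'$.

Since $r'$ is odd in $\mathbf g'$, the first condition has Gaussian measure at least $1/2$. By Markov's inequality the second has measure at least $3/4$. So $\mathcal A$ has measure at least $1/4$. By (F5), $\mathbf g$ is within $3\sqrt d$ of every one of these sets, except with probability $4e^{-5d/4}\le m^{-5}$. Gaussian concentration also gives $\|Y\Pi\mathbf g\|\le2\sqrt\Gamma$, except with probability $e^{-\Gamma/(2k)}\le m^{-5}$. Assume that both statements hold for all $n$. As $\|Y(I-\Pi)\|^2\le\Gamma/d$, each triple then has an observation $y'$ satisfying \eqref{eq:half} and $\|y-y'\|\le7\sqrt\Gamma$.

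\textbf{Monotonicity.} Fix $a$, $x$ and $n$, and let $x_{(n)}$ be the $n$-th largest of the $|x_i|$. Let $a'$ be a net point nearest to $a$, let $J$ index the $n$ largest entries, and let $\sigma_i$ be the sign of $x_i$ (either sign if $x_i=0$). Take $y'$ as above, with Lasso solution $x'$ and fit $u'=a'\cc x'$.

We have $\|y\|,\|y'\|\le2m$. Hence $\|r\|,\|r'\|\le2m$ and $\|x\|_1,\|x'\|_1\le2m^2$. Exchanging $a$ and $a'$ in $\ip x{C_a^*r'}$ or $\ip{x'}{C_{a'}^*r}$ therefore costs at most $1/2$. By \eqref{eq:kkt},
\[
\ip u{r-r'}\ge\sum_i|x_i|\big(\lambda-\sigma_i(C_{a'}^*r')_i\big)-\tfrac12,\qquad \ip{u'}{r'-r}\ge-\tfrac12 .
\]
Each term of the sum is nonnegative. By \eqref{eq:half}, the terms with $i\in J$ add up to at least $\lambda nx_{(n)}$. Adding the two inequalities and using $(u-u')+(r-r')=y-y'$ gives
\[
\lambda nx_{(n)}\le\ip{u-u'}{r-r'}+1\le\tfrac14\|y-y'\|^2+1\le14\,\Gamma(d).
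\]

\textbf{Summation.} The function $\Gamma$ is increasing and subadditive, so
\[
\lambda x_{(n)}\le CL_n\big(1+\theta^{3/4}(m/n)^{11/24}\big)+Cn^{-1}km^{11/24}\log m .
\]
At $n_1=\lceil\theta^{3/2}m\rceil$ the right side is at most $C\log(1/\theta)$. By \eqref{eq:lambda}, $x_{(n_1)}\le C_1\lambda$. Finally, $\sum_{n\le m}L_n^2(m/n)^{11/12}\le Cm$. For $C_0$ large this gives
\[
\sum_{n\le n_1}x_{(n)}^2\le C\theta^{3/2}m\log^2(1/\theta)+Ck^2m^{11/12}\log^2m\le\eta .\qedhere
\]
\end{proof}

The next lemma removes spectral peaks without enlarging the window. Deriving such an approximation by duality from a weak type inequality is a known device in harmonic analysis; compare \cite{Bou}.

\begin{lemma}\label{lem:approx}
Suppose $\|a_0\|_{(4)}\le M$. For every $j$ and every $\varepsilon>0$ there is $h\in\R^k$ with $\|h-v_j\|\le\varepsilon$ and $\|h\|_{(\infty)}\le CM^2/\varepsilon$.
\end{lemma}

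\begin{proof}
Let $\mathcal B=\{h\in\R^k:\|h\|_{(\infty)}\le1\}$. For a unit vector $e\in\R^k$ put $s=\max_{h\in\mathcal B}\ip he$. The real and imaginary parts of a complex vector $h$ have $\|\cdot\|_{(\infty)}$ norm at most $\|h\|_{(\infty)}$. So the functional $h\mapsto\sum_nh_ne_n$ has norm at most $2s$ on complex vectors. By the Hahn--Banach theorem, $e_0,\dots,e_{k-1}$ are consecutive Fourier coefficients of a measure of total variation at most $2s$.

By (F1) and Chebyshev's inequality, $|\{|\F e|>t\}|\le\min\{Cs/t,\,t^{-2}\}$. Integrating against $t^{1/3}$ and splitting at $t=1/s$ gives $\|e\|_{(4/3)}\le C\sqrt s$. Hence
\[
\ip{v_j}e\le\|a_0\|_{(4)}\|e\|_{(4/3)}\le CM\sqrt s\le\varepsilon+(CM^2/\varepsilon)\,s .
\]
The right side is the support function, at $e$, of the sum of $(CM^2/\varepsilon)\mathcal B$ and the Euclidean ball of radius $\varepsilon$. This compact convex set therefore contains $v_j$.
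\end{proof}

\begin{lemma}\label{lem:generic}
If $a_0$ is uniform on $\Sp$, then $\Pp(\|a_0\|_{(6)}>2)\le C\exp(-ck^{1/3})$ for numerical constants $C,c>0$.
\end{lemma}

\begin{proof}
For fixed $t$, $|\F a_0(t)|^2=\ip{a_0}p^2+\ip{a_0}{p'}^2$, where $\|p\|^2+\|p'\|^2=k$. Also $\E\ip{a_0}p^6\le15\|p\|^6/k^3$. Minkowski's inequality gives $\E|\F a_0(t)|^6\le15$, so $\E\|a_0\|_{(6)}\le15^{1/6}<1.6$. The norm $\|\cdot\|_{(6)}$ is $k^{1/3}$-Lipschitz, because $\|f\|_{(6)}^6\le\|f\|_1^4\|f\|^2\le k^2\|f\|^6$. Concentration on the sphere finishes the proof.
\end{proof}

\end{document}
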